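# The Exact Sparsity Threshold for Debiasing All Loadings with One Coefficient Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Tan (2025) obtained root-$n$ inference for predictions with non-sparse loadings in misspecified high-dimensional regression. All their predictions come from one debiased coefficient vector. In correctly specified models, methods that solve a new program for each loading need no sparsity of the precision matrix. We ask how much sparsity is needed when one vector has to serve every loading. Let $s_0$ be the sparsity of the target coefficients and $s_1$ the column sparsity of the precision matrix. For linear models in sufficiently large polynomial dimension, a vector with the usual asymptotic expansion in every direction exists if and only if $s_1\sqrt{s_0}\log p=o(\sqrt n)$. When $s_0\to\infty$, a vector that is root-$n$ consistent in every direction exists if and only if $s_1\sqrt{s_0}\log p=O(\sqrt n)$. The impossibility results hold in probability, for arbitrary estimators, and even in Gaussian models where each loading separately admits a root-$n$ confidence interval. For misspecified generalized linear models, we estimate the inverse Hessian at the same rate as a precision matrix. This reduces the product $s_1s_0$ in the existing sparsity condition to $s_1\sqrt{s_0}$.

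## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X_0,Y_0)\in\mathbb R^p\times\mathbb R$. For a loss $\phi(y,b)$ that is convex in $b$, write $\phi_k$ for its $k$th derivative in $b$, and define
$$
\bar\beta=\arg\min_\beta \mathbb E\,\phi(Y_0,X_0^{\rm T}\beta),\qquad H=\mathbb E[\phi_2(Y_0,X_0^{\rm T}\bar\beta)X_0X_0^{\rm T}],\qquad M^*=H^{-1}.
$$
This is the generalized linear model (GLM) setting, and the model may be misspecified. The linear model (LM) setting has $\phi(y,b)=(y-b)^2/2$, so that $H=\Sigma=\mathbb E X_0X_0^{\rm T}$ and $M^*=\Omega^*=\Sigma^{-1}$. Suppose that $\bar\beta$ has at most $s_0\ge1$ nonzero entries and each column of $M^*$ has at most $s_1$. Put
$$
\lambda_n=\sqrt{\frac{\log p}{n}},\qquad \tau_n=\frac{\log p}{\sqrt n},\qquad \Lambda_n=s_1\sqrt{s_0}\,\tau_n .
$$

Liang and Tan (2025) justified Wald intervals for $\xi^{\rm T}\bar\beta$, with an arbitrary loading $\xi$, under the conditions
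$$
\max\{s_0,\;s_1\sqrt{s_0}\}\tau_n\to0\ \ \text{(LM)},\qquad \max\{s_0\sqrt{\log n},\;s_1s_0\}\tau_n\to0\ \ \text{(GLM)}. \tag{1}
$$
Their prediction equals $\xi^{\rm T}\tilde\beta$ for a vector $\tilde\beta$ that does not depend on $\xi$. Such a vector can be computed before any loading is known. It also makes the estimated contrast between two individuals equal to the difference of their predictions. Every prediction rule that is linear in the loading has this form.

We determine when such a vector exists. Consider three properties of an estimator $\tilde\beta$, each required uniformly over a class of distributions and over deterministic unit vectors $\xi$. The supremum over $\xi$ is taken outside the probability.

**(E) Expansion.** $\Delta_n=o_p(1)$, where
$$
\sqrt n\,\xi^{\rm T}(\tilde\beta-\bar\beta)=-\frac1{\sqrt n}\sum_{i=1}^n\xi^{\rm T}M^*X_i\,\phi_1(Y_i,X_i^{\rm T}\bar\beta)+\Delta_n. \tag{2}
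$$

**(N) Normality.** The bounded-Lipschitz distance between the law of $\sqrt n\,\xi^{\rm T}(\tilde\beta-\bar\beta)$ and $N(0,V_n)$ tends to zero. The variances $V_n$ are bounded, and may depend on the distribution and on $\xi$.

**(R) Root-$n$ consistency.** $\sqrt n\,\xi^{\rm T}(\tilde\beta-\bar\beta)=O_p(1)$.

Property (E) is the expansion established by Liang and Tan. In the classes below, (E) implies (N), and (N) implies (R).

The following propositions summarize Theorems 1–3. The class $\mathcal P(s_0,s_1)$ and Condition 1 are defined in Section 2.2.

**Proposition 1.** *In the LM setting, suppose that $n^4\le p\le n^{c_1}$ and $s_0\le n^{1-\gamma}$, for constants $c_1$ and $\gamma\in(0,1)$. The following hold over $\mathcal P(s_0,s_1)$.*

*(i) An estimator satisfying (E) exists if and only if $\Lambda_n\to0$.*

*(ii) If $s_0\to\infty$, an estimator satisfying (N) exists if and only if $\Lambda_n\to0$.*

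*(iii) If $s_0\to\infty$, an estimator satisfying (R) exists if and only if $\Lambda_n=O(1)$.*

*Each "only if" statement already holds for correctly specified Gaussian models.*

**Proposition 2.** *In the GLM setting, suppose that $n\le p\le n^{c_1}$ and that the initial estimator satisfies Condition 1. If $\max\{s_0,s_1\sqrt{s_0}\}\tau_n\to0$, then a polynomial-time correction of that estimator satisfies (E) over $\mathcal P(s_0,s_1)$.*

Thus the term $s_1\sqrt{s_0}\tau_n$ in the LM condition (1) is exactly right, including its logarithm, while the term $s_0\tau_n$ can be dropped.

### 1.1 Related works and comparison

Debiased inference for one coefficient was developed by Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Cai and Guo (2017) and Javanmard and Montanari (2018) studied how much sparsity it requires.

For correctly specified linear models, Cai, Cai and Guo (2021) constructed a root-$n$ interval for any given loading when $s_0\tau_n\to0$, with no restriction on $s_1$. Their estimator is nonlinear in the loading. Xie and Huang (2026) obtained testing rates for general loadings. In these works the loading is supplied to the statistician, so their lower bounds cannot give Proposition 1: when $s_0\tau_n\to0$, a known loading presents no obstruction. Lu (2026) gave a rate-optimal estimator that is linear in the loading in a different regime, with dense coefficients and $p\asymp n$.

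Asking one estimator to serve many functionals goes back to the plug-in property of Bickel and Ritov (2003). Derumigny and Schmidt-Hieber (2023) proved bias–variance lower bounds in sparse models by change of measure. Our argument also changes measure, but assumes no moments of the estimator.

Random sparse rows with entries of order $\lambda_n$ appear in the lower bound of Cai, Liu and Zhou (2016) for estimating $\Omega^*$. Their bound does not imply ours, since an estimator of $\bar\beta$ need not estimate $\Omega^*$. We combine such rows with a tree construction and a finite version of the Georgii–Nguyen–Zessin identity (Nguyen and Zessin, 1979), used as in Stein's method.

The LM upper bound is a short application of known tools: CLIME (Cai, Liu and Luo, 2011), symmetrization by projection (Yuan, 2010), cross-fitting (Chernozhukov et al., 2018), and Liang and Tan's use of the operator norm. The main contributions are the lower bound and the estimator of the inverse Hessian.

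### 1.2 Organization and notation

Sections 2 and 3 treat the LM and GLM settings. Section 4 proves the theorems, using three lemmas proved in the Supplement.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$ are the operator, maximum column sum, Frobenius and maximum entry norms. Constants $c,C$ may change between lines. "W.h.p." means with probability tending to one uniformly over the class. Inequalities are asserted for sufficiently large $n$. Throughout, $n\le p\le n^{c_1}$.

## 2 One debiased vector in LM settings

### 2.1 High-level ideas

This subsection is informal. If both $\hat\beta$ and $\hat\Omega$ are cross-fitted, the conditional bias of the debiased vector is $(I-\hat\Omega\Sigma)(\hat\beta-\bar\beta)$. Its norm is at most of order $s_1\lambda_n\cdot\sqrt{s_0}\lambda_n=\Lambda_n/\sqrt n$. This gives sufficiency.

For necessity, consider a large pool of covariates, almost all independent of everything else. Any of them could carry a small, undetectable coefficient. A root-$n$ estimator must therefore respond to their empirical covariances with the residual with average slope one.

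Now hide in the pool some covariates, called *satellites*, that have zero coefficients but are weakly correlated with the signal. The estimator responds to them in the same way and incurs a bias along their direction. A procedure given that direction as its loading is thereby told where the satellites are. A single vector receives no such information.

The difficulty is to create enough correlation with a sparse precision matrix. We put each signal at the root of a tree of depth three, which spreads it over $\ell\gg s_1^2$ leaves. About $\ell$ satellites are then each joined to order $s_1$ random leaves, by edges of order $\lambda_n$. Every edge is undetectable, but each tree amplifies their effect to $s_1\lambda_n$. With order $s_0$ signals of size $\lambda_n$, the total bias is of order $\Lambda_n/\sqrt n$.

### 2.2 Debiased vector with cross-fitting

We state the assumptions for a general loss. Fix $\kappa\ge3$.

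**Assumption 1.**

(i) The vector $X_0$ and the variable $\phi_1(Y_0,X_0^{\rm T}\bar\beta)$ have sub-gaussian norms at most $\kappa$.

(ii) The eigenvalues of $H$ lie in $[\kappa^{-1},\kappa]$.

(iii) The functions $|\phi_2|$, $|\phi_3|$ and $|\phi_4|$ are bounded by $\kappa$.

Part (iii) holds for the squared and logistic losses. Let $\mathcal P(s_0,s_1)$ consist of the distributions satisfying Assumption 1 and the two sparsity bounds.

In the LM setting, let $\mathcal G(s_0,s_1)$ be the following subclass. The design is $X_0\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/2,2]$. The noise $Y_0-X_0^{\rm T}\bar\beta$ is centered Gaussian, independent of $X_0$, with variance in $[1/2,1]$.

**Condition 1.** When computed from a subsample of size proportional to $n$, the initial estimator satisfies w.h.p.
$$\|\hat\beta-\bar\beta\|_2\le C\sqrt{s_0}\lambda_n,\qquad \|\hat\beta-\bar\beta\|_1\le Cs_0\lambda_n .$$

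In the LM setting the Lasso satisfies Condition 1 whenever $s_0\lambda_n^2\to0$ (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013). In particular it does so when $\Lambda_n=O(1)$.

Below, $A_0$ is a sufficiently large constant.

**Algorithm 1: $\mathrm{Inv}(\hat H,\hat B,r)$.**

1. For each $j$, let $g_j$ minimize $\|g\|_1$ subject to
$$\min_{\|v\|_2\le r}\|\hat Hg+\hat B_{\cdot j}-e_j-v\|_\infty\le A_0\lambda_n .$$
Set $g_j=0$ if the constraint is infeasible.
2. Return a symmetric matrix nearest to $(g_1,\ldots,g_p)$ in $\|\cdot\|_1$.

Split the observations into halves $J$ and $J^c$. Let $\hat\beta^{(i)}$ and $\hat M^{(i)}$ be computed from the half that does not contain $i$. Define
$$
\tilde\beta=\frac1n\sum_{i=1}^n\Big\{\hat\beta^{(i)}-\hat M^{(i)}X_i\,\phi_1(Y_i,X_i^{\rm T}\hat\beta^{(i)})\Big\},\qquad 
\hat V=\frac1n\sum_{i=1}^n(\xi^{\rm T}\hat M^{(i)}X_i)^2\phi_1^2(Y_i,X_i^{\rm T}\hat\beta^{(i)}). \tag{3}
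$$
The target of $\hat V$ is $V=\mathbb E[(\xi^{\rm T}M^*X_0)^2\phi_1^2(Y_0,X_0^{\rm T}\bar\beta)]$. In the LM setting we use the Lasso and $\hat M=\mathrm{Inv}(\hat\Sigma,0,0)$, where $\hat\Sigma$ is the Gram matrix of the relevant half.

### 2.3 Theoretical properties in LM settings

**Theorem 1.** *In the LM setting, suppose that $\Lambda_n=O(1)$. Then (3) satisfies $\Delta_n=O_p(\Lambda_n)$ and $\hat V-V=o_p(1)$, uniformly over $\mathcal P(s_0,s_1)$ and unit $\xi$.*

Hence $\xi^{\rm T}\tilde\beta\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$ if $\Lambda_n\to0$ and $V$ is bounded away from zero.

**Theorem 2.** *Suppose that $n^4\le p\le n^{c_1}$ and $s_0\le n^{1-\gamma}$ with $\gamma\in(0,1)$. Let $\tilde\beta$ be any estimator, possibly randomized.*

*(i) If (E) holds over $\mathcal G(s_0,s_1)$, then $\Lambda_n\to0$.*

*(ii) If $s_0\to\infty$ and (N) holds over $\mathcal G(s_0,s_1)$, then $\Lambda_n\to0$.*

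*(iii) If $s_0\to\infty$ and (R) holds over $\mathcal G(s_0,s_1)$, then $\Lambda_n=O(1)$.*

**Remark 1 (On the cost of linearity).** Take $p=n^4$, $s_0\asymp n^{1/4}$ and $s_1\asymp n^{2/5}$. Over $\mathcal G(s_0,s_1)$, the debiased Lasso is valid for every coordinate, and $\Omega^*$ is consistently estimable in operator norm. Every dense loading also has a root-$n$ interval, by Cai, Cai and Guo (2021). Yet $\Lambda_n\asymp n^{1/40}\log n$, so no vector is root-$n$ consistent for all loadings.

**Remark 2 (On the scope of the lower bound).** Some lower bound on $p$ is needed, because least squares satisfies (R) over $\mathcal G$ when $p\le n/2$. We do not claim that the exponent 4 is optimal. Our class has bounded eigenvalues and sparse columns, as in Theorem 3 of Liang and Tan. Their Theorem 2 additionally bounds $\|\Omega^*\|_1$, and our lower bound does not address that smaller class.

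## 3 One debiased vector in misspecified GLM settings

### 3.1 High-level ideas

The empirical Hessian at $\hat\beta$ estimates $H^\circ=\mathbb E[\phi_2(Y_0,X_0^{\rm T}\hat\beta)X_0X_0^{\rm T}\mid\hat\beta]$. This can differ from $H$ by order $\sqrt{s_0}\lambda_n$. That difference is the source of the rate $s_1\sqrt{s_0}\lambda_n$ for $M^*$ in Lemmas 3 and 4 of Liang and Tan.

To first order, each entry of $(H-H^\circ)M^*$ is a linear functional of $\bar\beta-\hat\beta$, with an unknown dense loading. We estimate these $p^2$ functionals separately and correct the CLIME constraint by the result. The debiasing direction for each functional comes from two thresholded refinement steps with a pilot inverse.

### 3.2 Estimator of $M^*$

Divide one half of the data into five nearly equal parts, and write $\mathbb E_m$ for the average over part $m$. Write $\hat\phi_k=\phi_k(Y,X^{\rm T}\hat\beta)$, and let $X_{(l)}$ be the $l$th entry of $X$. Let $\mathrm{soft}(\cdot,x)$ denote entrywise soft thresholding at level $x$.

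**Algorithm 2: corrected inverse Hessian.**

1. Compute $\hat\beta$ from part 1.
2. Put $\hat H=\mathbb E_2[\hat\phi_2XX^{\rm T}]$ and $M^0=\mathrm{Inv}(\hat H,0,A_0\sqrt{s_0}\lambda_n)$. Keep the vectors $g_j$ from this call.
3. For each $(l,j)$, start from $u_{lj}^0=0$. For $m=1,2$, set
$$
u_{lj}^m=u_{lj}^{m-1}+M^0\,\mathrm{soft}\Big(\mathbb E_{m+2}\big[X\{\hat\phi_3X_{(l)}X^{\rm T}g_j-\hat\phi_2X^{\rm T}u_{lj}^{m-1}\}\big],\ 3^{m-1}A_0\lambda_n\Big).
$$
4. Put $\hat B_{lj}=-(u^2_{lj})^{\rm T}\mathbb E_5[X\hat\phi_1]$, and return $\hat M=\mathrm{Inv}(\hat H,\hat B,0)$.

### 3.3 Theoretical properties in GLM settings

**Theorem 3.** *Suppose that Condition 1 holds. The following hold uniformly over $\mathcal P(s_0,s_1)$ and unit $\xi$.*

*(i) If $(s_0+s_1\sqrt{s_0})\lambda_n\to0$, then w.h.p. $\|\hat M-M^*\|_2\le\|\hat M-M^*\|_1\le Cs_1\lambda_n$.*

*(ii) If $\Lambda_n+s_0\tau_n=O(1)$, then (3) with Algorithm 2 satisfies $\Delta_n=O_p(\Lambda_n+s_0\tau_n)$ and $\hat V-V=o_p(1)$.*

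**Remark 3 (On sparsity conditions).** When $s_0\asymp s_1$, Theorem 3 permits sparsity up to $n^{1/3}$, compared with $n^{1/4}$ in (1), ignoring logarithms. It uses one more bounded derivative than Liang and Tan. The term $\Lambda_n$ cannot be removed from a theorem covering all losses in Assumption 1, because the squared loss is one of them. We do not claim necessity for each particular non-quadratic loss.

## 4 Proofs of main results

### 4.1 Proofs of Theorems 1 and 3

We use the following case of Corollary 1.4 of Götze, Sambale and Sinulis (2021). Consider an average of $m$ i.i.d. variables, each the product of a bounded variable and at most three variables of bounded sub-gaussian norm. It deviates from its mean by more than $x$ with probability at most $2\exp(-c\min\{mx^2,(mx)^{2/3}\})$. Hence, for $m\asymp n$, any $O(p^3)$ such averages are w.h.p. all within $C\lambda_n$ of their means. We apply this conditionally on earlier parts of the sample.

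**Lemma 1.** *Suppose that $(s_1+\sqrt{s_0})\lambda_n\to0$ and $\hat H=H+E_1+E_2$, where $\|E_1\|_{\max}\le C\lambda_n$ and $\|E_2\|_2\le C\sqrt{s_0}\lambda_n$. If each $M^*_{\cdot j}$ is feasible in Algorithm 1, then its output $\hat M$ satisfies*
$$\|g_j-M^*_{\cdot j}\|_2\le C(\sqrt{s_1}\lambda_n+r),\qquad \|\hat M-M^*\|_2\le\|\hat M-M^*\|_1\le C(s_1\lambda_n+\sqrt{s_1}\,r).$$

**Proof.** Let $v=g_j-M^*_{\cdot j}$. Minimality of $\|g_j\|_1$ gives $\|v\|_1\le2\sqrt{s_1}\|v\|_2$, so $v^{\rm T}\hat Hv\ge\|v\|_2^2/(2\kappa)$. Feasibility of both vectors gives $v^{\rm T}\hat Hv\le2A_0\lambda_n\|v\|_1+2r\|v\|_2$. These inequalities bound $\|v\|_2$ and then $\|v\|_1$. Since $M^*$ is symmetric, step 2 at most doubles the error in $\|\cdot\|_1$. Finally, $\|\cdot\|_2\le\|\cdot\|_1$ for symmetric matrices. ∎

In the LM setting, w.h.p. $\|\hat\Sigma-\Sigma\|_{\max}+\|\hat\Sigma\Omega^*-I\|_{\max}\le C\lambda_n$. Lemma 1 then gives $\|\hat M-\Omega^*\|_2\le Cs_1\lambda_n$.

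**Proof of Theorem 3(i).** All bounds below hold w.h.p. Put $\delta=\bar\beta-\hat\beta$. Bounded $\phi_3$ and Hölder's inequality give $\|H^\circ-H\|_2\le C\|\delta\|_2$. Concentration gives
$$\|\hat H-H^\circ\|_{\max}+\|(\hat H-H^\circ)M^*\|_{\max}\le C\lambda_n .$$
So Lemma 1 applies in step 2, and yields
$$
\|g_j-M^*_{\cdot j}\|_2\le C\sqrt{s_0+s_1}\,\lambda_n,\qquad \epsilon_0:=\|I-H^\circ M^0\|_2\le C(s_1+\sqrt{s_0s_1})\lambda_n .
$$
In particular,
$$\epsilon_0^2\sqrt{s_0}\le C(s_0+s_1)\lambda_n\cdot s_1\sqrt{s_0}\lambda_n\to0. \tag{4}$$

Fix $(l,j)$. Let $T=\mathbb E[\hat\phi_3X_{(l)}(X^{\rm T}g_j)X]$, with the expectation over a fresh observation, so that $\|T\|_2\le C$. Put $r^m=T-H^\circ u^m_{lj}$, and let $\hat r^{m-1}$ be the thresholded vector in the $m$th update. Before thresholding, that vector is within $A_0\lambda_n$ of $r^{m-1}$ in every entry. Also,
$$r^m=(r^{m-1}-\hat r^{m-1})+(I-H^\circ M^0)\hat r^{m-1}. \tag{5}$$

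The first threshold gives $\|\hat r^0\|_2\le\|T\|_2$ and $\|r^0-\hat r^0\|_\infty\le2A_0\lambda_n$. The second threshold, $3A_0\lambda_n$, absorbs both the sampling error and the first term of (5). Hence $\|\hat r^1\|_2\le C\epsilon_0$ and $\|r^1-\hat r^1\|_\infty\le4A_0\lambda_n$. By (4) and (5),
$$|\delta^{\rm T}r^2|\le4A_0\lambda_n\|\delta\|_1+C\epsilon_0^2\|\delta\|_2=o(\lambda_n).$$
The norms $\|u^m_{lj}\|_2$ are bounded by a constant that does not depend on $A_0$.

Taylor expansion at $\hat\beta$, together with $\mathbb E[X_0\phi_1(Y_0,X_0^{\rm T}\bar\beta)]=0$, gives
$$\big((H-H^\circ)g_j\big)_l=T^{\rm T}\delta+O(\|\delta\|_2^2),\qquad \|\mathbb E[X\hat\phi_1]+H^\circ\delta\|_2=O(\|\delta\|_2^2).$$
Since $\|\delta\|_2^2=o(\lambda_n)$, concentration on part 5 shows that $\|\hat B_{\cdot j}-(H-H^\circ)g_j\|_\infty\le C\lambda_n$. Now write
$$\hat HM^*_{\cdot j}+\hat B_{\cdot j}-e_j=(\hat H-H^\circ)M^*_{\cdot j}+\{\hat B_{\cdot j}-(H-H^\circ)g_j\}+(H-H^\circ)(g_j-M^*_{\cdot j}).$$
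The last term has Euclidean norm $o(\lambda_n)$. Thus $M^*_{\cdot j}$ is feasible in step 4, and Lemma 1 with $r=0$ finishes the proof. ∎

**Proof of Theorems 1 and 3(ii).** Condition on $J^c$, on the event that $\|\hat M-M^*\|_2\le Cs_1\lambda_n$ and $\|\hat\beta-\bar\beta\|_2\le C\sqrt{s_0}\lambda_n$. The contribution of $J$ to $\Delta_n$ is $n^{-1/2}\sum_{i\in J}r_i$, with conditionally i.i.d. terms
$$r_i=\xi^{\rm T}\{\hat\beta-\bar\beta-\hat MX_i\phi_1(Y_i,X_i^{\rm T}\hat\beta)+M^*X_i\phi_1(Y_i,X_i^{\rm T}\bar\beta)\}.$$
Their mean is
$$\xi^{\rm T}(I-\hat MH)(\hat\beta-\bar\beta)+O(\|\phi_3\|_\infty s_0\lambda_n^2)=n^{-1/2}\,O(\Lambda_n+\|\phi_3\|_\infty s_0\tau_n).$$
Their variance is at most $C(s_1^2+s_0)\lambda_n^2\le C\Lambda_n^2/\log p$. Apply Chebyshev's inequality to each half, noting that $\phi_3=0$ in the LM setting. The summands of $\hat V$ have conditional mean $V+o(1)$ and bounded variance, so $\hat V-V=o_p(1)$. ∎

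### 4.2 A prior on Gaussian models

Put $s=\lceil s_0/2\rceil$, $\eta=\gamma/16$ and $c_0=\eta/12$. Call a constant $\mu>0$ *admissible* if, along some subsequence,
$$\mu\le\sqrt s\qquad\text{and}\qquad \Lambda_n\ge8c_1\mu/c_0 .$$
If $\Lambda_n\not\to0$, some $\mu$ is admissible. If $\Lambda_n$ is unbounded and $s_0\to\infty$, every $\mu$ is admissible.

Fix an admissible $\mu$ and work along its subsequence. Define
$$
t^2=c_0\log n,\quad a=\frac t{\sqrt n},\quad d=\Big\lfloor\frac{\mu}{t^2}\sqrt{\frac ns}\Big\rfloor,\quad \rho=da,\quad b=\lceil(d^2n^\eta)^{1/3}\rceil,\quad \ell=b^3 .
$$
Then $n^\eta\le d\le\sqrt n$, and
$$
b\le d\le s_1/5,\qquad d^2n^\eta\le\ell\le8d^2n^\eta,\qquad \sqrt n\,da^2=\rho t\le1,\qquad \rho t\sqrt s\to\mu. \tag{6}
$$

*Trees.* Arrange some coordinates into $N=\lceil n^{5/2}\rceil$ complete $b$-ary trees of depth three. Each tree has $\ell$ leaves. Give every tree edge weight $1/(8\sqrt b)$. The trees use $o(n^4)$ coordinates. Reserve $q=\lfloor n^4/2\rfloor$ other coordinates as the *pool*.

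*Satellites.* Independently, make each pool coordinate $k$ a satellite with odds $N\ell/q$. A satellite chooses a tree $j$, a set $A$ of $d$ leaves of that tree, and a sign $\omega_k$, all uniformly. It is joined to each leaf in $A$ by an edge of weight $\omega_ka$. Write $\Theta$ for the resulting configuration and $I$ for the set of pool coordinates that are not satellites.

Let $\mathcal E_r$ be the event that no leaf has more than $3d+r$ satellites. Each leaf count is binomial with mean at most $d$, so $\mathbb P(\mathcal E_0^c)\le N\ell e^{-d}$. We condition the prior on $\mathcal E_1$.

*The model.* Let $\Omega^*$ have diagonal entries $1+da^2$ at satellites and 1 elsewhere. Its off-diagonal entries are minus the edge weights. Independently of $\Theta$, choose a uniform set $S$ of $s$ trees. Let $\bar\beta=\beta_S$ equal $a$ at their roots and zero elsewhere. Generate Gaussian data $(\mathbf X,\mathbf Y)$ with noise vector $\varepsilon\sim N(0,I_n)$.

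From now on, $\mathbb E$ and $\mathbb P$ include the prior. Any randomization of the estimator is counted as part of the data. We use the following notation:

- $V_k\in\mathbb R^n$ is the column of pool coordinate $k$, and $Z_k=V_k^{\rm T}\varepsilon/\sqrt n$.
- $R_j\in\mathbb R^n$ is the root column of tree $j$.
- $U_j\in\mathbb R^{n\times\ell}$ holds its leaf columns, and $\Sigma^{(j)}$ is their covariance matrix.
- $z_j=U_j\mathbf 1/\sqrt\ell$.
- $F$ is the restriction of $\sqrt n\tilde\beta$ to the pool.

**Lemma 2.** *Every model in the prior belongs to $\mathcal G(s_0,s_1)$ and has $\|\Sigma\|_2\le4/3$. Each $\Sigma^{(j)}$ has nonnegative entries, row sums at most $4/3$, and diagonal entries in $[1,1+C/b]$. Corresponding entries of $R_j$ and $z_j$ have covariance in $[1/512,\,4/3]$.*

**Lemma 3 (Unit slope).** *Under the hypothesis of any part of Theorem 2, $q^{-1}\sum_{k\in I}F_kZ_k\to1$ in probability.*

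Next we compute the effect of adding one satellite. Suppose that $\Theta\in\mathcal E_0$, and turn $k\in I$ into a satellite with choices $(j,A,\omega)$. Put $D_A=\mathbf 1_A^{\rm T}\Sigma^{(j)}\mathbf 1_A-d$. By the Schur complement formula, $\det\Omega^*$ is multiplied by $1-a^2D_A$. The law of $\mathbf Y$ given $\mathbf X$ is unchanged. The likelihood ratio is therefore $L_{j,A,\omega}(V_k)$, where
$$
L_{j,A,\omega}(v)=(1-a^2D_A)^{n/2}\exp\big(\omega a\,v^{\rm T}U_j\mathbf 1_A-da^2\|v\|_2^2/2\big). \tag{7}
$$
Let $G_j(v)=\mathbb E_{A,\omega}[\omega L_{j,A,\omega}(v)]$, averaging over uniform $A$ and $\omega$.

**Lemma 4 (Response to satellites).** *Fix $K$, and let $\bar F\in\mathbb R^q$ be any function of the data with $\|\bar F\|_2^2\le K^2q$. Define*
$$\Gamma=\frac{\sqrt\ell}{q\sqrt s}\sum_{j\in S}\sum_{k\in I}\bar F_k\,G_j(V_k),\qquad \hat\theta=\frac1q\sum_{k\in I}\bar F_kZ_k .$$
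*There is a random variable $\bar c\in[1/600,\,4/3]$ such that $\mathbb E[\mathbf 1_{\mathcal E_0}|\Gamma-\mu\bar c\,\hat\theta|]\to0$.*

We also need an elementary bound. For any random vector $Y$ and deterministic index set $D$,
$$
\mathbb P\big(\|Y_D\|_2>x\sqrt{|D|}\big)\le6\sup_{\|\xi\|_2=1,\ \mathrm{supp}\,\xi\subset D}\mathbb P(|\xi^{\rm T}Y|>x/2). \tag{8}
$$
To see this, give $\xi$ independent random entries $\pm|D|^{-1/2}$ on $D$. Given $Y$, the Paley–Zygmund inequality shows that $|\xi^{\rm T}Y|\ge\|Y_D\|_2/(2\sqrt{|D|})$ with probability at least $3/16$.

### 4.3 Proof of Theorem 2

**Step 1: the loading and the cutoffs.** Let $\mathcal T$ be the set of satellites attached to trees in $S$, and put
$$\xi=\frac1{\sqrt{s\ell}}\sum_{k\in\mathcal T}\omega_ke_k .$$
This loading is determined by the model. It satisfies $\xi^{\rm T}\bar\beta=0$, and $\|\xi\|_2\to1$ in probability. Define
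$$f_k=\frac{\omega_kF_k}{\sqrt{s\ell}},\qquad W=\sum_{k\in\mathcal T}f_k=\sqrt n\,\xi^{\rm T}(\tilde\beta-\bar\beta),\qquad Q=\sum_{k\in\mathcal T}f_k^2 .$$

Let $\psi(x)=\min\{1,(2-|x|)_+\}$. For $K\ge1$, put
$$\Psi=\psi(W/K^3)\,\psi(Q/K^2),\qquad \chi=\mathbf 1\{\|F\|_2^2\le K^2q\},\qquad \bar F_k=\chi F_k\mathbf 1\{|F_k|\le2K\sqrt{s\ell}\}.$$
Let $\bar f_k=\omega_k\bar F_k/\sqrt{s\ell}$. Define
$$\vartheta(K)=\limsup_n\ \sup_{P\in\mathcal G(s_0,s_1),\ \|v\|_2=1}P\big(\sqrt n|v^{\rm T}(\tilde\beta-\bar\beta)|>K/4\big),$$
which does not depend on $\mu$. Applying (8) conditionally on the model gives
$$
\limsup\mathbb P(\chi=0)\le6\vartheta(K),\quad \limsup\mathbb P(Q>K^2)\le6\vartheta(K),\quad \limsup\mathbb P(\chi\Psi\ne1)\le13\vartheta(K). \tag{9}
$$

**Step 2: removing one satellite.** If $\Psi>0$, then $|f_k|\le2K$ for every $k\in\mathcal T$. Hence $\chi W\Psi=\sum_{k\in\mathcal T}\bar f_k\Psi$.

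Let $\Psi^{(k)}$ be $\Psi$ computed from $W-f_k$ and $Q-f_k^2$. Then
$$|\Psi-\Psi^{(k)}|\le|f_k|K^{-3}+f_k^2K^{-2}\mathbf 1\{Q>K^2\}.$$
Moreover, $\bar f_k(\Psi-\Psi^{(k)})=0$ unless $|f_k|\le 2K$ and $Q\le6K^2$. Therefore
$$
\Big|\chi W\Psi-\sum_{k\in\mathcal T}\bar f_k\Psi^{(k)}\Big|\le\frac6K+12K\,\mathbf 1\{Q>K^2\}. \tag{10}
$$

Let $\Theta\setminus k$ be the configuration with satellite $k$ removed. We claim that
$$
\mathbb E\sum_{k\in\mathcal T}\bar f_k\Psi^{(k)}\mathbf 1\{\Theta\setminus k\in\mathcal E_0\}=\mathbb E[\mathbf 1_{\mathcal E_0}\Psi\,\Gamma]. \tag{11}
$$
To verify this, index each term on the left by $\Theta\setminus k$, by $k$, and by the choices $(j,A,\omega)$. Adding the satellite multiplies the prior probability by $N\ell/q$ times the probability of those choices. It multiplies the density of the data by (7). The vector $\bar F$ depends only on the data, and $\Psi^{(k)}$ is the value of $\Psi$ for $\Theta\setminus k$. Summing over $k$, $j\in S$, $A$ and $\omega$ gives (11).

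Dropping the indicator on the left of (11) changes it by at most $2Kq\,\mathbb P(\mathcal E_0^c)=o(1)$.

**Step 3: evaluating the response.** Truncation changes the slope by at most
$$\Big|\hat\theta-\frac\chi q\sum_{k\in I}F_kZ_k\Big|\le\frac{K\max_{k\in I}|Z_k|}{\sqrt{s\ell}}=o_p(1).$$
Also $\mathbb E\hat\theta^2\le K^2$, by the Cauchy–Schwarz inequality. Lemma 3 thus gives $\mathbb E|\hat\theta-\chi|\to0$. Combining this with Lemma 4 and (9)–(11), we obtain
$$
\frac{\mu}{600}\{1-13\vartheta(K)\}\le\limsup\mathbb E[\chi W\Psi]+\frac6K+72K\vartheta(K). \tag{12}
$$

**Step 4: conclusion.** For (iii), property (R) lets us choose $K$ with $13\vartheta(K)\le1/2$. Since $|W\Psi|\le2K^3$, inequality (12) bounds every admissible $\mu$ by one constant. Hence $\Lambda_n$ is bounded.

For (i) and (ii), property (N) holds, so $\vartheta(K)\le C/K^2$. The function $x\psi(x/K^3)$ is odd, bounded and Lipschitz. Therefore
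$$\mathbb E[W\psi(W/K^3)]\to0,\qquad \limsup\mathbb E[W^2\psi^2(W/K^3)]\le C,$$
with $C$ independent of $K$. By the Cauchy–Schwarz inequality and (9), $\limsup\mathbb E[\chi W\Psi]\le C/K$. Letting $K\to\infty$ in (12) gives $\mu\le0$. So no $\mu$ is admissible, and $\Lambda_n\to0$. ∎

## Supplementary Material

### I Proof of Lemma 2

Changing the sign of a satellite affects neither the spectrum nor the law of the tree coordinates. We may therefore take all signs positive.

Let $\mathcal A$ be the matrix of edge weights. Define a positive vector $y$ by $y_v=b^{-h/2}$ at depth $h$ of a tree, and $y_v=b^{-3/2}$ off the trees. The parent of a vertex $v$ contributes $y_v/8$ to $(\mathcal Ay)_v$, and so do its children together. Satellite edges contribute at most $(3d+1)a\,y_v=o(y_v)$, and only at leaves and satellites. Thus $\mathcal Ay\le y/4$ entrywise, which implies $\|\mathcal A\|_2\le1/4$.

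The eigenvalues of $\Omega^*$ consequently lie in $[3/4,\,5/4+da^2]$. Each column has at most $3d+3\le s_1$ nonzero entries. This proves the first assertion.

Let $\mathcal D$ be the diagonal part of $\Omega^*$. Then $\Sigma=\sum_{r\ge0}(\mathcal D^{-1}\mathcal A)^r\mathcal D^{-1}$, so $0\le\Sigma\le\sum_{r\ge0}\mathcal A^r$ entrywise. It follows that $\Sigma y\le4y/3$, which bounds the row sums of $\Sigma^{(j)}$. At a leaf $v$,
$$0\le\Sigma_{vv}-1\le\tfrac43\|\mathcal Ae_v\|_2^2\le C(b^{-1}+da^2)\le C/b .$$

Finally, the path from the root to a leaf contributes $(8\sqrt b)^{-3}=1/(512\sqrt\ell)$ to their covariance. Summing over leaves gives the lower bound $1/512$. The upper bound follows from $\|\Sigma\|_2\le4/3$. ∎

### II Proof of Lemma 3

Since $|I|/q\to1$ in probability, it suffices to treat a deterministic sequence of models $P$ from the prior with $|I|/q\to1$. Put $\theta=q^{-1}\sum_{k\in I}F_kZ_k$.

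Under (E), the leading term of (2) for $\xi=e_k$, $k\in I$, is $Z_k$. By (8), $\|(F-Z)_I\|_2=o_p(\sqrt q)$. Since $q^{-1}\sum_{k\in I}Z_k^2\to1$ in probability, the claim follows.

Now assume (R) and $s_0\to\infty$. By (8), $\|F_I\|_2=O_p(\sqrt q)$ under $P$. Put
$$u=\min(s_0/8,\ \log n),\qquad h=u^{-1/6},\qquad \pi=u/q .$$
Let $\sigma_k$, $k\in I$, be independent, equal to each of $\pm1$ with probability $\pi/2$ and to zero otherwise. Then $\|\sigma\|_2^2/u\to1$ in probability.

*An alternative model.* Let $\delta=h\sigma/\sqrt n$. On the event $\|\sigma\|_2^2\le2u$, let $P_\sigma\in\mathcal G(s_0,s_1)$ have the same design as $P$, coefficients $\beta_S+\delta$, and noise variance $1-\|\delta\|_2^2$. We continue to write $\varepsilon=\mathbf Y-\mathbf X\beta_S$.

Under $P_\sigma$, we have $\varepsilon\sim N(0,I_n)$, and the conditional law of $X_{i,I}$ given $\varepsilon_i$ is $N(\delta\varepsilon_i,\,\mathrm{Id}-\delta\delta^{\rm T})$. The other covariates are independent of these variables. Define $P'_\sigma$, for every $\sigma$, by using $N(\delta\varepsilon_i,\mathrm{Id})$ as this conditional law. The Kullback–Leibler divergence of $P_\sigma$ from $P'_\sigma$ is at most $n\|\delta\|_2^4\to0$. So (R) implies, under the joint law $P'$ of $\sigma$ and the data,
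$$\sigma^{\rm T}F_I=uh\{1+o_p(1)\}+O_p(\sqrt u). \tag{S1}$$

*The posterior.* Let $\nu=\|\varepsilon\|_2^2/n$. The likelihood ratio of $P'_\sigma$ to $P$ is $\prod_{k\in I}\exp(h\sigma_kZ_k-h^2\sigma_k^2\nu/2)$. Given $\varepsilon$, the chi-square divergence of the mixture from $P$ is
$$\{1+\pi^2(\cosh(h^2\nu)-1)\}^{|I|}-1=o_p(1).$$
Thus the laws of the data under $P'$ and $P$ are at total variation distance $o(1)$.

Under $P'$, the $\sigma_k$ are independent given the data, with means $m(Z_k)$, where
$$m(z)=\frac{\pi e^{-h^2\nu/2}\sinh(hz)}{1-\pi+\pi e^{-h^2\nu/2}\cosh(hz)} .$$
Let $\bar\sigma_k=\sigma_k\mathbf 1\{|hZ_k|\le1\}$. The probability that $\bar\sigma\ne\sigma$ is at most $P(\nu>2)+2ue^{-c/h^2}\to0$. Each $\bar\sigma_k$ has posterior variance at most $C\pi$. For $\nu\le2$, Taylor expansion gives
$$|m(z)\mathbf 1\{|hz|\le1\}-\pi hz|\le C\pi h^3(|z|+|z|^3).$$
The conditional Chebyshev and Cauchy–Schwarz inequalities now yield
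$$\sigma^{\rm T}F_I=\pi h\sum_{k\in I}F_kZ_k+O_p\big\{\|F_I\|_2(\sqrt\pi+\pi h^3\sqrt q)\big\}=uh\,\theta+O_p(\sqrt u).$$
Compare this with (S1) and divide by $uh=u^{5/6}$. We obtain $\theta\to1$ in probability under $P'$, and hence under $P$. ∎

### III Proof of Lemma 4

Fix $\Theta\in\mathcal E_0$. All bounds are uniform in $\Theta$, and constants may depend on $K$. Separate the linear part of $G_j$ by writing
$$G_j(v)=\frac\rho{\sqrt\ell}\,v^{\rm T}z_j+E_j(v).$$
Then
$$
\Gamma=\frac\rho{\sqrt s}\sum_{j\in S}w^{\rm T}z_j+\frac1{\sqrt s}\sum_{j\in S}r_j,\qquad w=\frac1q\sum_{k\in I}\bar F_kV_k,\qquad r_j=\frac{\sqrt\ell}q\sum_{k\in I}\bar F_kE_j(V_k). \tag{S2}
$$

**Step 1: removing one signal.** Let $\mathbb E^-$ refer to the model with a uniform set $S^-$ of $s-1$ active trees. Put $e=\mathbf Y-\mathbf X\beta_{S^-}$, and write $\mathrm{av}_j$ for the average over $j\notin S^-$. Activating tree $j$ has likelihood ratio
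$$\mathcal L_j=\exp(aR_j^{\rm T}e-a^2\|R_j\|_2^2/2).$$
Hence, for any nonnegative function $\Phi$,
$$
\mathbb E\,\frac1s\sum_{j\in S}\Phi(j,S\setminus j,\text{data})=\mathbb E^-\mathrm{av}_j\big[\mathcal L_j\,\Phi(j,S^-,\text{data})\big]. \tag{S3}
$$
Under $\mathbb E^-$ and given $S^-$, the trees, the columns $V_k$ with $k\in I$, and $e$ are mutually independent. By Lemma 2 and $c_0\le1/192$,
$$\mathbb E^-\mathcal L_j^4=\mathbb E^-e^{6a^2\|R_j\|_2^2}\le e^{9t^2}\le n^{1/20}. \tag{S4}$$

**Step 2: the linear part.** Define
$$c_j=\frac{\mathrm{Cov}(z_{j1},R_{j1})}{1+a^2\mathrm{Var}(R_{j1})}\in[1/600,\,4/3],\qquad \zeta_j=z_j-c_jae .$$
When tree $j$ is active, $e=\varepsilon+aR_j$. Then $\zeta_j$ is independent of $e$ and has i.i.d. centered entries of variance at most $4/3$. Therefore
$$\|\mathbb E^-[\mathcal L_j\zeta_j\zeta_j^{\rm T}\mid e]\|_2\le\tfrac43\,\mathbb E^-[\mathcal L_j\mid e].$$
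Given $e$, the matrices $\mathcal L_j\zeta_j\zeta_j^{\rm T}$ are independent over $j$. Bounding their fluctuation in Frobenius norm and using (S4) gives
$$\mathbb E^-\|\mathrm{av}_j\mathcal L_j\zeta_j\zeta_j^{\rm T}\|_2\le\frac43+C\Big(\frac{\max_j\mathbb E^-[\mathcal L_j^2\|\zeta_j\|_2^4]}N\Big)^{1/2}\le\frac43+C\Big(\frac{n^{2+1/40}}{N}\Big)^{1/2}\le C .$$

The Gaussian matrix $(V_k)_{k\in I}$ has expected squared operator norm at most $Cq$, so $\mathbb E\|w\|_2^2\le C$. Use the bound $|w^{\rm T}\zeta_j|\le\|w\|_2^2+(w^{\rm T}\zeta_j)^2/\|w\|_2^2$, and apply (S3) to its second term. This gives
$$\mathbb E\,\frac1s\sum_{j\in S}|w^{\rm T}\zeta_j|\le C .$$

For $j\in S$ we have $z_j=\zeta_j+c_ja\varepsilon+c_ja^2R_j$. Moreover, $aw^{\rm T}\varepsilon=t\hat\theta$ and $\mathbb E|a^2w^{\rm T}R_j|\le Ca^2\sqrt n\to0$. With $\bar c=s^{-1}\sum_{j\in S}c_j$, we conclude that
$$
\mathbb E\Big|\frac\rho{\sqrt s}\sum_{j\in S}w^{\rm T}z_j-\rho t\sqrt s\,\bar c\,\hat\theta\Big|\le C\rho\sqrt s\le\frac{C\mu}t\to0. \tag{S5}
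$$

**Step 3: overlaps of leaf sets.** Let $A,A'$ be independent uniform $d$-sets of leaves of tree $j$, and put $O=\mathbf 1_A^{\rm T}\Sigma^{(j)}\mathbf 1_{A'}$. By Lemma 2, both $O$ and $D_A$ lie in $[0,2d]$. The entries of $\Sigma^{(j)}\mathbf 1_{A'}$ lie in $[0,2]$ and have average at most $2d/\ell$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). So for $x\ge0$,
$$\mathbb Ee^{xO}\le(1+e^{2x}d/\ell)^d\le\exp(e^{2x}d^2/\ell).$$
Taking $x=6t^2$ and $x=1$, and using (6), gives
$$\mathbb Ee^{6t^2O}\le C,\qquad \mathbb EO^3\le6\,\mathbb E(e^O-1)\le Cd^2/\ell. \tag{S6}$$

For any leaf $v$, split $D_A$ into diagonal terms, pairs containing $v$, and other pairs. Lemma 2 then gives
$$\mathbb E[D_A\mid v\in A]\le C(d/b+1+d^2/\ell)\le Cn^{1/6}.$$
Consequently,
$$\mathbb E[D_AD_{A'}O]=\sum_{v,v'}\Sigma^{(j)}_{vv'}\,\mathbb E[D_A\mathbf 1_{v\in A}]\,\mathbb E[D_{A'}\mathbf 1_{v'\in A'}]\le Cn^{1/3}d^2/\ell. \tag{S7}$$

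**Step 4: moments of $E_j$.** In this step $v,v'$ are independent $N(0,I_n)$ vectors, independent of $U_j$. Put $g=av^{\rm T}U_j\mathbf 1_A$, which is Gaussian given $v$. Formula (7) becomes
$$L_{j,A,\omega}(v)=h_A(v)\,e^{\omega g-\mathrm{Var}(g\mid v)/2},\qquad h_A(v)=(1-a^2D_A)^{n/2}e^{a^2D_A\|v\|_2^2/2}.$$
Here $\log h_A(v)=a^2D_A(\|v\|_2^2-n)/2+O(na^4D_A^2)$, and $\sqrt na^2D_A\le2$ by (6). Hence
$$\|h_A-1\|_{L^8}\le C\sqrt n\,a^2D_A\le C. \tag{S8}$$

For four choices $(A_i,\omega_i)$ with overlaps $O_{ii'}$, integration over $U_j$ gives
$$\mathbb E\Big[\prod_{i=1}^4L_{j,A_i,\omega_i}(v)\,\Big|\,v\Big]\le\prod_{i=1}^4h_{A_i}(v)\cdot e^{y\|v\|_2^2},\qquad y=a^2\sum_{i<i'}O_{ii'}\le\frac{12}{\sqrt n}.$$
We have $\|e^{y\|v\|_2^2}\|_{L^2}=(1-4y)^{-n/4}\le Ce^{ny}$. By Hölder's inequality, (S6) and (S8), it follows that $\mathbb EG_j(v)^4\le C\,\mathbb Ee^{6t^2O}\le C$. The linear part of $G_j$ has fourth moment at most $C(n\rho^2/\ell)^2\le C$. Thus
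$$\mathbb E\,E_j(v)^4\le C. \tag{S9}$$

Next, $E_j(v)=\mathbb E_A[h_A(v)e^{-\mathrm{Var}(g\mid v)/2}\sinh g-g]$. Given $v$ and $v'$, the covariance of $g$ with its counterpart for $(v',A')$ is $x=a^2O\,v^{\rm T}v'$. Gaussian integration gives
$$\mathbb E[E_j(v)E_j(v')\mid v,v']=\mathbb E_{A,A'}\big[h_A(v)h_{A'}(v')(\sinh x-x)+\{h_A(v)-1\}\{h_{A'}(v')-1\}x\big].$$
Since $\sqrt na^2O\le2$, we have $\|x\|_{L^4}\le C\sqrt na^2O$ and $\|\sinh x-x\|_{L^4}\le C(\sqrt na^2O)^3$. The Minkowski and Hölder inequalities, with (S6)–(S8), now give
$$
\big\|\mathbb E[E_j(v)E_j(v')\mid v,v']\big\|_{L^2}\le C(\sqrt na^2)^3\,n^{1/3}\,\frac{d^2}\ell=Ct^4n^{-1/6}\,\frac{\rho^2}\ell. \tag{S10}
$$

**Step 5: the remainder in (S2).** For $k,k'\in I$, let $\Pi_{kk'}=\mathrm{av}_jE_j(V_k)E_j(V_{k'})$. Given $V_k$ and $V_{k'}$, the summands are independent. By (S9) and (S10), the diagonal entries of $\Pi$ have bounded $L^2$ norm, and the off-diagonal entries have $L^2$ norm at most $C(t^4n^{-1/6}\rho^2/\ell+N^{-1/2})$.

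The following inequality holds for every realization, however $\bar F$ depends on the data:
$$\mathrm{av}_j\,r_j^2=\frac\ell{q^2}\bar F_I^{\rm T}\Pi\bar F_I\le\frac{K^2\ell}q\|\Pi\|_{\rm F}.$$
Since $q\ge N\ge n^{5/2}$ and $\ell/\rho^2\le8n^{1+\eta}$ with $\eta\le1/16$, we obtain
$$\mathbb E^-\mathrm{av}_j\,r_j^2\le C(t^4n^{-1/6}\rho^2+\ell N^{-1/2})\le Ct^4n^{-1/6}\rho^2 .$$
By (S3), (S4) and the Cauchy–Schwarz inequality,
$$\mathbb E\frac1{\sqrt s}\sum_{j\in S}|r_j|\le C\rho\sqrt s\;t^2\,n^{1/80-1/12}\to0 .$$
Combine this with (S2) and (S5), and use $\rho t\sqrt s\to\mu$ and $\mathbb E\hat\theta^2\le K^2$. This proves the lemma. ∎
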